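# Competitive Event-triggered Formation Control of Autonomous Vehicles from Noisy Position Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies event-triggered formation control of $N$ autonomous vehicles (AVs). They are planar double integrators with bounded unknown drag, unconstrained inputs, and synchronous periodic position samples with errors at most $\rho$. Suppose that an AV knows its expected position, which has bounded acceleration, and that for the drag realized on $[0,T]$ some input with $m$ constant pieces, chosen in hindsight, has tracking error at most $\varepsilon^\circ$. For every $\varepsilon>\varepsilon^\circ+2\rho$ and a short enough sampling period, our controller has error at most $\varepsilon$ after a fixed start-up and makes $O(m\log(2+T/m))$ updates. For $\rho>0$, no deterministic controller can lower the margin $2\rho$ or avoid the logarithm. We then remove communication. Given a common coordinate frame and a speed limit on the reference, the spacing errors, speeds and inputs are bounded independently of $N$. If the thresholds dominate the sensing and sampling errors, a logarithmic update bound also holds independently of $N$, in terms of the numbers of pieces of the reference and the drag.

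**Index Terms**—Formation control, event-triggered control, competitive analysis, string stability.

## I. Introduction

A vehicular formation must hold its longitudinal and lateral spacing despite unknown resistance and inaccurate sensors. Event-triggered control (ETC) aims to do so with few changes of the actuator command. Xue et al. [2] combined a sampling-based observer, adaptive backstepping and a fixed triggering threshold. Wang, Zhang, Zhao and Yu [1] extended this design to several formations and to the fixed, relative and switched thresholds of [3].

The main theorem of [1] states that the observation, tracking and parameter errors are bounded and that the inter-event times have a positive lower bound. It assumes that the closed-loop speeds are bounded. Its error bound contains a sum over all vehicles, and its inter-event bound contains an unknown constant. Later work treats self-triggering [4], state constraints [5], saturation and delay [6], and funnel constraints [7]. These results also exclude Zeno behavior through a positive inter-event time, which gives only $O(T)$ updates on $[0,T]$.

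Such theorems do not say whether the updates were needed. ETC has been compared with periodic control [8], and online control has been compared with clairvoyant control under quadratic costs [9]. The closest work on counting updates is the online tracking problem of Yi and Zhang [10]. There, an observer sees a signal exactly and sends values or predictions, and logarithmic competitive ratios follow from repeatedly cutting a set of candidates. We borrow that idea, which is also related to set-membership identification [11]. A vehicle, however, sees only noisy samples and cannot jump to a new prediction.

A second question is what happens along the string. The controller of [1] uses the predecessor's observer state and expected speed. Even so, its simulated fixed-threshold trigger count rises from 1888 for the first AV to 29904 for the fourth. Error amplification under relative sensing is well known [12], [13]. It can be countered by delay-based spacing [14], and safety under input constraints is treated in [15]. We know of no earlier bound that is logarithmic in $T$ and uniform in $N$ for the number of updates. To obtain one, we adapt the synchronous tandem property of predictive speech coders [16], by which repeated coding adds no further distortion.

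Table I summarizes the comparison. The contributions are as follows.

1. For AVs that know their expected positions, Theorem 1 gives explicit error bounds without assuming bounded closed-loop speeds. Its update count is within a logarithmic factor of that of any sufficiently accurate hindsight input.
2. Theorem 2 treats formations without communication, given a common frame and a reference speed limit. Its error bounds are independent of $N$, and for large enough thresholds so is its logarithmic update bound. Theorem 3 extends the update bounds to Lipschitz speed-dependent drag, at the price of a term linear in $T$.
3. Theorem 4 gives lower bounds for deterministic controllers. The accuracy floor $\rho$, the margin $2\rho$ and the logarithm are sharp. So are the order of the inter-event time for constant-speed references and, as $N\to\infty$, the speed-dependent term of the spacing error.

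**TABLE I: Comparison of guarantees**

| Reference | Bound on updates | Compared with hindsight optimum | Vehicle dynamics | Input saturation |
|---|---|---|---|---|
| [1], [2], [4] | $O(T)$ | | ✓ | |
| [6] | $O(T)$ | | ✓ | ✓ |
| [10] | logarithmic ratio | ✓ | | |
| This paper | $O(m\log(2+T/m))$ | ✓ | ✓ | |

Section II formulates the problem and Section III presents the controllers. Section IV contains the theorems and proofs. Section V evaluates the bounds in an example, and Section VI concludes.

## II. Problem Formulation

Throughout, $|\cdot|$ is the maximum norm, scalar operations act on each coordinate, and $\nabla a_k=a_k-a_{k-1}$. A *quadratic* is a polynomial of degree at most two.

### A. Dynamical Modeling of AVs

As in [1], AV-$i$ obeys

$$\dot x_i=v_i,\qquad \dot v_i=u_i+D_i,\qquad i=1,\dots,N, \tag{1}$$

with position $x_i\in\mathbb R^2$, input $u_i$ and unknown drag $D_i$. AV-1 should track a reference $r$, and $x_{i-1}-x_i$ should equal a given constant vector $l_i$. Put $L_1=0$ and $L_i=l_2+\dots+l_i$.

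**Assumption 1.** Along the motion, $D_i$ is measurable and $|D_i|\le d$.

**Assumption 2.** Positions are sampled at the times $t_k=kh$, with errors at most $\rho$.

The drag may depend on time and on the state. Assumption 1 follows from the hypothesis of [1] that $D_i$ is a Gaussian network plus a bounded error. Assumption 2 is the sensor assumption of [1], with the sampling times taken to be periodic.

An *update* is an instant at which $u_i$ changes value, and $M_i(T)$ is the number of updates in $(0,T)$. In the upper bounds, $T=nh$ with $n$ a positive integer.

### B. Observer Design

Let $q_i$ solve $\ddot q_i=u_i$ with $q_i(0)=\dot q_i(0)=0$. The *free motion* $\phi_i=x_i-q_i$ satisfies $\ddot\phi_i=D_i$. From its position sample $\bar x_{i,k}$, AV-$i$ computes

$$y_{i,k}=\bar x_{i,k}-q_i(t_k),\qquad\text{so that}\qquad |y_{i,k}-\phi_i(t_k)|\le\rho .$$

Fix an integer $K\ge1$. On $[t_k,t_{k+1})$, $k\ge K$, let $\hat\phi_i$ be the line through $(t_{k-K},y_{i,k-K})$ and $(t_k,y_{i,k})$. The observer is

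$$\hat x_i=q_i+\hat\phi_i,\qquad \hat v_i=\dot q_i+\dot{\hat\phi}_i. \tag{2}$$

The worst-case accuracy of differentiation from noisy samples is studied in [17]. Our controllers use the same extrapolation with lead $3h/2$. For a sequence $y$, define

$$(Py)_k=y_k+\frac{3}{2K}\big(y_k-y_{\max\{k-K,0\}}\big). \tag{3}$$

## III. Main Result

The design parameters are $K$, a threshold $\delta>0$ and a slack $\theta\in(0,1)$. Define

$$\chi=1+\frac3K,\qquad T_0=(K+2)h,\qquad E(b)=\delta+\chi\rho+\frac{3K+5}{4}\,bh^2,$$

$$\Gamma(m)=m\ln\Big(1+\frac{T}{\theta mh}\Big).$$

The function $\Gamma$ is increasing and concave, with $\Gamma(0^+)=0$. Hence it is subadditive, and $\Gamma(cm)\le c\,\Gamma(m)$ for $c\ge1$.

Each AV computes a command sequence $a_i$, equal to zero for $k<0$, and applies

$$u_i(t)=\nabla^2a_{i,k}/h^2,\qquad t\in[t_k,t_{k+1}). \tag{4}$$

Updates therefore occur only at those $t_k$ with $\nabla^3a_{i,k}\neq0$. Integrating (4) gives $q_i=Sa_i$, where $S$ is the quadratic B-spline operator

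$$(Sa)(t_k+sh)=\tfrac{s^2}{2}a_k+\big(\tfrac12+s-s^2\big)a_{k-1}+\tfrac{(1-s)^2}{2}a_{k-2},\qquad 0\le s\le1. \tag{5}$$

In particular, $q_i(t_k)$ is known before $a_{i,k}$ is chosen.

### A. Event-triggered Quantizer

Give the space of real quadratics the Lebesgue measure, written vol, in the coordinates $(p(k-2),p(k-1),p(k))$. The Vandermonde determinant of three consecutive integers is 2, so vol does not depend on $k$ and is invariant under time shifts.

**Algorithm 1: the quantizer $c=Q_\delta[g]$.** Set $g_k=c_k=0$ for $k<0$, and start with the predictor $\hat p=0$. For $k=0,1,\dots$:

1. Let $c_k$ be the point of $\hat p(k)+2\delta\mathbb Z$ nearest to $g_k$, with ties broken toward $\hat p(k)$.
2. If $c_k=\hat p(k)$, go to the next $k$. Otherwise call $k$ an *event*, and put
$$\mathcal B_k=\{p:\ |p(j)-c_j|\le2\delta\ \text{ for } j=k-2,k-1,k\}.$$
3. If $k$ is not the first event and
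$$\operatorname{vol}(\mathcal C\cap\mathcal B_k)\ge\Big(\frac{3\theta\delta}{k-s+2}\Big)^3, \tag{6}$$
then *cut*: set $\mathcal C\leftarrow\mathcal C\cap\mathcal B_k$. Otherwise *restart*: set $\mathcal C\leftarrow\mathcal B_k$ and $s\leftarrow k$.
4. Replace $\hat p$ by the centroid of $\mathcal C$.

**Remark 1.** The three-dimensional polytope $\mathcal C$ and its centroid replace the network weights of [1], and they change only at events. After every step, $\hat p$ is within $2\delta$ of the three latest outputs. Thus the adaptive acceleration estimate $\hat p''/h^2$ stays within $8\delta/h^2$ of $\nabla^2c_k/h^2$.

### B. Informed Strategy

Suppose that AV-$i$ learns its expected position $x_i^r(t_k)$ at time $t_k$. An example is $x_i^r=r-L_i$ with $r$ broadcast, as in [6]. The command is

$$a_i=Q_\delta\big[P\big(x_i^r(t_k)-y_{i,k}\big)_{k\ge0}\big]. \tag{7}$$

### C. Communication-free Strategy

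Now only AV-1 learns $r(t_k)$. Each follower has its own position sample and a sample $\bar x^-_{i,k}$ of $x_{i-1}(t_k)$, also with error at most $\rho$.

**Assumption 3.** The AVs share a coordinate frame in which $r(T_0)=0$. The reference is $V$-Lipschitz, and AV-$i$ knows $V$, $l_i$ and $L_i$.

The frame may move at a constant cruising velocity. The interval $[0,T_0]$ is used for start-up, and we set $r(t)=0$ for $t<T_0$.

Choose a second threshold $\Delta>0$ and put $\Sigma=Vh+2\Delta$. Each AV builds a *plan* $c_i$, which is zero for $k\le K+2$. The leader's plan is $c_1=Q_\Delta[(r(t_k))_k]$. A follower sets $g_{i,k}=0$ for $k\le K+2$, and afterwards

$$\begin{aligned} g_{i,k}&=2(\bar x^-_{i,k}+L_{i-1})-c_{i,k-1},\\ c_{i,k}&=\text{the projection of } Q_\Delta[g_i]_k \text{ onto } [c_{i,k-1}-\Sigma,\ c_{i,k-1}+\Sigma]. \end{aligned} \tag{8}$$

The projection does not affect the internal state of the quantizer. The command is the plan plus a drag compensation:

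$$a_i=c_i+w_i,\qquad w_i=Q_\delta[P(-L_i-y_i)]. \tag{9}$$

For this strategy we write $x_i^r(t)=r\big(t-(i+\tfrac12)h\big)-L_i$. The followers do not know this signal.

**Remark 2.** Neither strategy uses $d$ or $\rho$ in its computations. Upper bounds on them are needed only to tune the parameters for a prescribed accuracy or update count.

## IV. Stability Analysis

We treat the informed strategy, the communication-free strategy and speed-dependent drag in turn, and then prove the lower bounds.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $|\ddot x_i^r|\le A$, and put $E=E(d+A)$. Under (4) and (7), the following hold for all initial states, all $N$ and all $i$.*

*(i) The tracking errors and the input are bounded, and updates are at least $h$ apart. For $t\ge T_0$,*

$$|x_i-x_i^r|\le E,\qquad |v_i-\dot x_i^r|\le \frac{3E}{h},\qquad |u_i|\le\frac{5E}{h^2},$$

$$|\hat x_i-x_i|\le E,\qquad |\hat v_i-v_i|\le\frac{2\rho}{Kh}+\frac{K+2}{2}\,dh .$$

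*(ii) Let $\varepsilon^\circ\ge0$ satisfy*

$$\chi(\varepsilon^\circ+\rho)\le(1-\theta)\delta. \tag{10}$$

*Let $D_i(t)$ be the realized drag. Suppose that, for some input $u^\circ$ with $m$ constant pieces, some solution of $\ddot x^\circ=u^\circ+D_i(t)$ satisfies $|x^\circ-x_i^r|\le\varepsilon^\circ$ on $[0,T]$. Then*

$$M_i(T)\le288\,\Gamma(m).$$

The input $u^\circ$ may depend on the whole future, and its values and switching times are unrestricted.

The proof rests on four lemmas. We say that a real sequence has an *$(m,\alpha)$-fit* if $\{0,\dots,n-1\}$ splits into at most $m$ intervals, on each of which the sequence is within $\alpha$ of a quadratic.

**Lemma 1** (Grünbaum [18]). *A plane through the centroid of a convex body in $\mathbb R^3$ leaves at least $27/64$, and hence at most $37/64$, of its volume on each side.*

**Lemma 2.** *Let $c=Q_\delta[g]$.*

*(a) $|c_k-g_k|\le\delta$ for all $k$.*

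*(b) If $g$ has an $(m,(1-\theta)\delta)$-fit, then $\nabla^3c_k\ne0$ for at most $72\,\Gamma(m)$ indices $k<n$.*

*(c) If $|g'_k-c_{k-1}|<\delta$ for $0\le k\le k_1$, then $Q_\delta[g']_k=c_{k-1}$ for these $k$.*

*Proof.* Part (a) is immediate from step 1.

For (b), an *epoch* consists of a restart and the cuts that follow it, before the next restart and before time $n$.

*Events in one epoch.* Consider a cut at $k$, and suppose that $c_k\ge\hat p(k)+2\delta$; the other sign is symmetric. Every $p\in\mathcal B_k$ satisfies $p(k)\ge\hat p(k)$. By Lemma 1, the cut multiplies $\operatorname{vol}\mathcal C$ by at most $37/64$.

Let an epoch have $e$ events, the first at $s$ and the last at $s+\ell-1$. If $e\ge2$, then $\ell\ge2$, and (6) gives

$$(4\delta)^3\Big(\frac{37}{64}\Big)^{e-1}\ge\Big(\frac{3\theta\delta}{\ell+1}\Big)^3\ge\Big(\frac{2\theta\delta}{\ell}\Big)^3 .$$

Since $\ln(64/37)>1/2$, we obtain

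$$e\le1+6\ln(2\ell/\theta)\le6\ln(3\ell/\theta). \tag{11}$$

This also holds for $e=1$.

*Number of epochs.* Let $s<k$ be consecutive restarts. We claim that no quadratic $p^*$ is within $(1-\theta)\delta$ of $g$ on $\{s-2,\dots,k\}$.

Suppose that one is. By (a), every $p$ with $|p-p^*|\le\theta\delta$ on $[s-2,k]$ belongs to $\mathcal B_j$ for every event $j\in[s,k]$. By Lagrange interpolation, the maximum modulus of a quadratic on an interval is at most $5/4$ times its maximum modulus at the endpoints and the midpoint. It therefore suffices that $|p-p^*|\le4\theta\delta/5$ at these three points. Their spacing is $(k-s+2)/2$, so the Vandermonde determinant shows that such $p$ fill a volume

$$\Big(\frac{8\theta\delta/5}{(k-s+2)/2}\Big)^3\ge\Big(\frac{3\theta\delta}{k-s+2}\Big)^3 .$$

Then (6) holds at $k$, a contradiction. This proves the claim.

Hence $\{s-2,\dots,k\}$ contains either the pair $\{-1,0\}$ or one of the at most $m-1$ pairs $\{j,j+1\}$ that separate intervals of the fit. A given pair $\{j,j+1\}$ can occur only if $s=j+1$, $s=j+2$, or $s$ is the last restart not exceeding $j$. The third case is impossible for $j=-1$. So the number $J$ of epochs satisfies $J-1\le3(m-1)+2$, that is, $J\le3m$.

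The epoch lengths sum to at most $n$. By (11) and concavity, the number of events is zero or at most

$$6J\ln\Big(1+\frac{3n}{\theta J}\Big)\le18\,\Gamma(m).$$

If none of $k-3,\dots,k$ is an event, the four outputs lie on one quadratic and $\nabla^3c_k=0$. This gives (b).

For (c), note that steps 2–4 use only the outputs and commute with time shifts. We show by induction that the state of the second quantizer before step $k$ is the state of the first before step $k-1$, shifted by one. This holds for $k=0$, where both are in the initial state. If it holds at $k$, then $c_{k-1}$ belongs to the lattice used by the second quantizer, and it is the unique lattice point nearest to $g'_k$. The outputs agree, and so do the next states. ∎

**Lemma 3.** *Let $t\in[t_k,t_{k+1})$, and suppose that $|a_j-f(t_j+\tfrac32h)|\le e$ for $j=k-2,k-1,k$.*

*(a) If $f$ is $V$-Lipschitz, then $|Sa-f|\le e+Vh/2$ at $t$.*

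*(b) If $|\ddot f|\le b$ on $[t_k-\tfrac h2,t_k+\tfrac{3h}2]$, then at $t$*

$$|Sa-f|\le e+\frac{bh^2}{8},\qquad |(Sa)'-\dot f|\le\frac{2e}{h}+bh,\qquad |(Sa)''|\le\frac{4e}{h^2}+b .$$

*Proof.* The terms in $e$ follow from (5), so assume $e=0$. The weights in (5) form a probability distribution on the points $t_j+\frac32h$, with mean $t$ and variance $h^2/4$. This gives (a) and, by Taylor's formula, the first bound in (b).

Next, $(Sa)'=(s\nabla a_k+(1-s)\nabla a_{k-1})/h$. This is an average of $\dot f$ over points whose mean square distance from $t$ is $(s(1-s)+\frac1{12})h^2<h^2$, which gives the second bound. The third follows from $|\nabla^2a_k|\le bh^2$. ∎

**Lemma 4.** *Let $f:[0,\infty)\to\mathbb R$ satisfy $|\ddot f|\le b$. Let $|\tilde f_k-f(t_k)|\le\rho$, $a=Q_\delta[P\tilde f]$ and $E=E(b)$.*

*(a) For $t\ge T_0$,*

$$|Sa-f|\le E,\qquad |(Sa)'-\dot f|\le3E/h,\qquad |(Sa)''|\le5E/h^2 .$$

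*On $[0,T_0]$ these bounds hold with $E+|f(0)|+2h|\dot f(0)|$ in place of $E$.*

*(b) If $(f(t_k))_k$ has an $(m,\alpha)$-fit with $\chi(\alpha+\rho)\le(1-\theta)\delta$, then $\nabla^3a_k\ne0$ for at most $144\,\Gamma(m)$ indices $k<n$.*

*Proof.* The absolute values of the coefficients in (3) sum to $\chi$. For $j\ge K$, Lemma 2(a) and the remainder formula for linear interpolation give

$$|a_j-f(t_j+\tfrac32h)|\le\delta+\chi\rho+\tfrac b2\cdot\tfrac32h\cdot(K+\tfrac32)h=E-\tfrac18bh^2. \tag{12}$$

Lemma 3(b) and $E\ge2bh^2$ now give the bounds for $t\ge T_0$.

For the start-up, extend $f$ by its tangent line to $t<0$. If $0\le j<K$, using $\tilde f_0$ in place of a sample at $t_{j-K}$ adds at most $\frac32h|\dot f(0)|$ to (12). If $j\in\{-1,-2\}$, then $a_j=0$, and the left side of (12) is at most $|f(0)|+\frac h2|\dot f(0)|+\frac18bh^2$. Lemma 3(b) completes the proof of (a).

For (b), $\tilde f$ has an $(m,\alpha+\rho)$-fit, and the delayed sequence in (3) has an $(m+1,\alpha+\rho)$-fit. The common refinement has at most $2m$ intervals. So $P\tilde f$ has a $(2m,(1-\theta)\delta)$-fit. Apply Lemma 2(b) and $\Gamma(2m)\le2\Gamma(m)$. ∎

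*Proof of Theorem 1.* Put $f=x_i^r-\phi_i$. Then $|\ddot f|\le d+A$ and $x_i-x_i^r=Sa_i-f$. Lemma 4(a) gives the tracking and input bounds, and (4) gives the inter-event time.

The interpolation remainder bounds the position error of (2) by $(1+2/K)\rho+\frac12(K+1)dh^2\le E$. The slope of $\hat\phi_i$ is within $2\rho/(Kh)$ of the mean of $\dot\phi_i$ on $[t_{k-K},t_k]$. That mean is within $(K/2+1)dh$ of $\dot\phi_i(t)$. This proves (i).

For (ii), write $f=(x_i^r-x^\circ)+(x^\circ-\phi_i)$. The second term has second derivative $u^\circ$, so each coordinate of $(f(t_k))_k$ has an $(m,\varepsilon^\circ)$-fit. Apply Lemma 4(b) to both coordinates. ∎

**Corollary 1.** *In Theorem 1, let $b=d+A>0$.*

*(a) If $\gamma=\varepsilon-\rho>0$ and $h\le\gamma/(6\sqrt{b\varepsilon})$, the parameters can be chosen so that $E\le\varepsilon$.*

*(b) If $\gamma=\varepsilon-\varepsilon^\circ-2\rho>0$ and $h\le\gamma/(6\sqrt{b\varepsilon})$, they can be chosen so that both $E\le\varepsilon$ and (10) hold.*

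*Proof.* Take $K=\lceil9\varepsilon/\gamma\rceil\le10\varepsilon/\gamma$. Then $(\chi-1)\varepsilon\le\gamma/3$, and the last term of $E$ is at most $35\gamma/144<\gamma/3$. In (a), take $\delta=\gamma/3$. In (b), take $\delta=\chi(\varepsilon^\circ+\rho)+\gamma/3$ and $\theta=\gamma/(4\delta)$. ∎

**Theorem 2.** *Let Assumptions 1–3 hold and put $E=E(d)$. Under (4), (8) and (9), the following hold for all initial states and all $N$.*

*(i) Updates are at least $h$ apart, and the observer bounds of Theorem 1 hold. For $t\ge T_0$, the leader's error $|x_1-r|$ and every spacing error $|x_{i-1}-x_i-l_i|$ are at most $2Vh+5\Delta+6E$, and*

$$|v_i|\le(\Sigma+3E)/h,\qquad |u_i|\le(2\Sigma+5E)/h^2 .$$

*(ii) If $\Delta>2(E+\rho)$, then $c_{i,k}=c_{1,k-i+1}$ for all $i$ and $k$. For $t\ge T_0$,*

$$|x_{i-1}-x_i-l_i|\le Vh+3\Delta,\qquad |x_i-x_i^r|\le\tfrac12Vh+\Delta+E. \tag{13}$$

*If also $|\ddot r|\le A$ on $[T_0,\infty)$, then $|v_i-\dot x_i^r|\le Ah+(2\Delta+3E)/h$ for $t\ge T_0+(i+1)h$.*

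*(iii) Let $\Delta>2(E+\rho)$ and let (10) hold. Suppose that $r$ is within $(1-\theta)\Delta$ of a piecewise quadratic with $m_0$ pieces on $[T_0,T]$, and that $\phi_i$ is within $\varepsilon^\circ$ of a piecewise quadratic with $m_i$ pieces on $[0,T]$. Then*

$$M_i(T)\le288\big(\Gamma(m_0)+\Gamma(m_i)\big).$$

The condition on $\phi_i$ holds, for example, when the realized drag has $m_i$ constant pieces. The bound in (iii) depends neither on the place of AV-$i$ in the string nor on how irregular the drag of the other AVs is.

*Proof.* Put $f_i=-L_i-\phi_i$. Then

$$x_i+L_i=Sc_i+(Sw_i-f_i), \tag{14}$$

and Lemma 4(a) applies to $w_i$ and $f_i$ with $b=d$. Every plan satisfies $|\nabla c_{i,k}|\le\Sigma$, by Lemma 2(a) for the leader and by (8) for the followers. Hence $|(Sc_i)'|\le\Sigma/h$ and $|(Sc_i)''|\le2\Sigma/h^2$, which gives the speed and input bounds. Lemma 3(a) gives $|Sc_1(t)-r(t-\frac32h)|\le\Delta+Vh/2$, and so $|x_1-r|\le2Vh+\Delta+E$. The observer and inter-event bounds are proved as before.

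Fix $i\ge2$ and one coordinate. Let $e_k=c_{i,k}-c_{i-1,k-1}$, which vanishes for $k\le K+2$. For $k>K+2$, (5) and (14) give

$$\bar x^-_{i,k}+L_{i-1}=\tfrac12(c_{i-1,k-1}+c_{i-1,k-2})+\nu_k,\qquad|\nu_k|\le E+\rho .$$

Therefore

$$g_{i,k}=c_{i-1,k-1}-e_{k-1}+2\nu_k. \tag{15}$$

(i) Put $\Omega=\Delta+2(E+\rho)$. By (8), (15) and Lemma 2(a), $e_k$ is the projection of a point $-e_{k-1}+\omega_k$, with $|\omega_k|\le\Omega$, onto the interval

$$e_{k-1}-\nabla c_{i-1,k-1}+[-\Sigma,\Sigma].$$

This interval contains $e_{k-1}$. Thus $e_k$ lies between $e_{k-1}$ and $-e_{k-1}+\omega_k$, and $|e_k-e_{k-1}|\le2\Sigma$.

We show by induction that $|e_k|\le\Sigma+\Omega$. By symmetry, assume $0\le e_{k-1}\le\Sigma+\Omega$. Then $e_k\le\max\{e_{k-1},\Omega\}$. Also $e_k\ge-e_{k-1}-\Omega$ and $e_k\ge e_{k-1}-2\Sigma$. Averaging these two inequalities gives $e_k\ge-\Sigma-\Omega/2$, which completes the induction.

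It follows that $|c_{i,k}-c_{i-1,k}|\le2\Sigma+\Omega$. By (14) and $\rho\le E$, the spacing error is at most $2\Sigma+\Omega+2E\le2Vh+5\Delta+6E$.

(ii) We use induction on $i$, with the hypothesis that $c_{i-1}$ is an output sequence of $Q_\Delta$. This holds for the leader. Within this step we use induction on $k$.

For $k\le K+2$ we have $g_{i,k}=0=c_{i-1,k-1}$. Let $k>K+2$, and suppose that $e_j=0$ for all $j<k$. By (15), $|g_{i,j}-c_{i-1,j-1}|<\Delta$ for all $j\le k$. Lemma 2(c) gives $Q_\Delta[g_i]_k=c_{i-1,k-1}$. This value is within $\Sigma$ of $c_{i-1,k-2}=c_{i,k-1}$, so the projection is inactive and $e_k=0$. Hence $c_i=Q_\Delta[g_i]$, and it equals $c_{i-1}$ delayed by one step.

Now $|c_{i,k}-c_{i-1,k}|\le\Sigma$, so the spacing error is at most $\Sigma+2E\le Vh+3\Delta$. Moreover, $|c_{i,k}-r(t_{k-i+1})|\le\Delta$. Lemma 3 with $f(t)=r(t-(i+\frac12)h)$, together with (14), gives the remaining bounds.

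(iii) Each coordinate of $(r(t_k))_k$ has an $(m_0+1,(1-\theta)\Delta)$-fit. By Lemma 2(b), $\nabla^3c_{1,k}\neq0$ for at most $144\,\Gamma(m_0+1)\le288\,\Gamma(m_0)$ indices $k<n$. By (ii), the same bound holds for $c_i$. Lemma 4(b) bounds the corresponding number for $w_i$ by $288\,\Gamma(m_i)$. ∎

Theorems 1 and 2 count updates in terms of the realized drag. If the drag depends on speed, a hindsight input produces a different drag. The next theorem allows for this.

**Theorem 3.** *Let $D_i=F_i(t,v_i)$, where $F_i$ is measurable in $t$ and $\kappa$-Lipschitz in $v_i$, with $\kappa>0$. Assume one of the following:*

- *the setting of Theorem 1, with $m_0=0$;*
- *the setting of Theorem 2(ii), with $r$ piecewise quadratic with $m_0$ pieces on $[T_0,T]$.*

*Suppose that $\eta=(1-\theta)\delta/\chi-\varepsilon^\circ-\rho>0$. Suppose also that, for some input $u^\circ$ with $m$ constant pieces, a solution of $\ddot x^\circ=u^\circ+F_i(t,\dot x^\circ)$ satisfies $|x^\circ-x_i^r|\le\varepsilon^\circ$ on $[T_0,T]$. Then*

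$$M_i(T)\le C\Big[\Gamma(m+m_0)+\kappa T\ln^2\Big(2+\frac1{\theta\kappa h}\Big)\Big].$$

*Here $C$ depends only on $K$ and $R/\eta$, where $R$ is $\varepsilon^\circ$ plus the bound on $|x_i-x_i^r|$ in Theorem 1(i) or (13).*

*Proof.* Put $\bar m=m+m_0$, $\mu=\kappa T$ and $X=M_i(T)+\bar m+3\mu$. If $T\le T_0$ or $\bar m>n$, the claim follows from $M_i(T)\le n$. Assume otherwise. Then $\bar m\le\Gamma(\bar m)/\ln2$.

Let $z=x_i-x^\circ$ and $\beta=F_i(t,v_i)-F_i(t,\dot x^\circ)$. On $[T_0,T]$,

$$|z|\le R,\qquad \ddot z=u_i-u^\circ+\beta,\qquad|\beta|\le\kappa|\dot z| .$$

Split $[T_0,T]$ into at most $X$ intervals, each of length $\ell\le1/(3\kappa)$, on which $u_i$ and $u^\circ$ are constant. On one such interval let $\Lambda=\max|\dot z|$. Write $z=p+\zeta$, where $p$ is quadratic, $\ddot\zeta=\beta$, and $\zeta=\dot\zeta=0$ at the midpoint. Then $|\dot\zeta|\le\kappa\Lambda\ell/2$ and $|\zeta|\le\kappa\Lambda\ell^2/8$. Markov's inequality for quadratics, $\max|\dot p|\le(8/\ell)\max|p|$, gives

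$$\Lambda\le8R/\ell+\tfrac32\kappa\ell\Lambda\le8R/\ell+\Lambda/2 .$$

Thus $\ell\Lambda\le16R$, and $\int_{T_0}^T|\beta|\le16\kappa RX$.

Let $j=\lceil4\sqrt{R\mu X/\eta}\,\rceil$. Form a new partition of $[T_0,T]$ by cutting at:

- $j-1$ points that divide its length equally;
- $j-1$ points that divide $\int|\beta|$ equally;
- the switching times of $u^\circ$;
- in the communication-free case, the at most $m_0$ breakpoints of $x_i^r$.

On each resulting interval, the double integral of $\beta$ from the left endpoint has norm at most $(T/j)(16\kappa RX/j)\le\eta$. Since $(x^\circ-\phi_i)''=u^\circ-\beta$, the function $x_i^r-\phi_i$ is within $\varepsilon^\circ+\eta$ of a quadratic there. In the communication-free case $x_i^r$ is itself quadratic there, so the same holds for $-L_i-\phi_i$.

Treat the first $K+2$ samples as separate intervals. Lemma 4(b) then applies with $\alpha=\varepsilon^\circ+\eta$. In the communication-free case, we add the updates of the plan as in Theorem 2(iii). In both cases,

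$$M_i(T)\le288\,\Gamma\Big(\bar m+K+2+8\sqrt{R\mu X/\eta}\Big)+288\,\Gamma(\bar m).$$

Put $G=\ln(2+1/(\theta\kappa h))$. Since $X\ge\mu$, we have $\Gamma(\sqrt{\mu X})\le G\sqrt{\mu X}$. By subadditivity, with $C_1$ depending only on $K$ and $R/\eta$,

$$X\le C_1\Gamma(\bar m)+C_1G\sqrt{\mu X}+3\mu\le C_1\Gamma(\bar m)+\tfrac12X+\tfrac12C_1^2G^2\mu+3\mu .$$

Rearranging and using $G\ge\ln2$ proves the theorem. ∎

For the first three lower bounds, consider one coordinate of one AV with $x^r=0$, starting at rest at the origin. A *run* is a pair $(\phi,y)$ with $\phi(0)=\dot\phi(0)=0$, $|\ddot\phi|\le d$ and $|y-\phi|\le\rho$. A *controller* is any deterministic map from $y$ to a piecewise constant input such that $u|_{[0,t]}$ depends only on $y|_{[0,t]}$. Since $q$ is computed from past inputs, this covers position feedback with sampled or continuous measurements. A controller is *$\varepsilon$-accurate* if there is a time $T_*$ such that $|q+\phi|\le\varepsilon$ for $t\ge T_*$ in every run.

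The proofs use the standard device of indistinguishable runs; see [17], [19] for related accuracy bounds.

**Theorem 4.** *Let $d,\rho>0$. Every $\varepsilon$-accurate controller has properties (a)–(c).*

*(a) $\varepsilon\ge\rho$. If $\varepsilon>\rho$, then in some run*

$$\liminf_{T\to\infty}\frac{M(T)}T\ge\frac{\sqrt{d\varepsilon}}{38(\varepsilon-\rho)} .$$

*(b) If $\varepsilon^\circ\ge0$ and $\varepsilon<\varepsilon^\circ+2\rho$, there is a run in which the zero input has error at most $\varepsilon^\circ$ for all time, while*

$$\liminf_{T\to\infty}\frac{M(T)}T\ge\frac1{3\pi}\sqrt{\frac{d}{3(\varepsilon^\circ+2\rho)}} .$$

*(c) Put $\tau=\max\{T_*,\sqrt{2\rho/d}\}$ and $\lambda=2\sqrt{1+\varepsilon/\rho}$. For all integers $m\ge1$ and all $T\ge m\tau$, there is a run in which an input with $m$ constant pieces has zero error on $[0,T]$, while*

$$M(T)\ge m\Big\lfloor\log_\lambda\frac{T}{m\tau}\Big\rfloor .$$

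*(d) Consider any deterministic control of $N\ge2$ AVs in which the leader learns $r$ causally and each follower uses only past and present samples of its own and its predecessor's positions. Fix the initial state and $A>0$, and let the drag and noise vanish. Suppose that, for all references with $|\dot r|\le V$ and $|\ddot r|\le A$ that vanish on $[0,T_*]$, the leader's error is at most $B_1$ and all spacing errors are at most $B$ for $t\ge T_*$. Then*

$$B\ge Vh-\frac{B_1+V^2/(2A)}{N-1}.$$

*Proof.* A quadratic cannot take strictly alternating signs at four points. Therefore, if $q$ eventually alternates in sign at times spaced $\tau'$ apart,

$$\liminf_{T\to\infty}M(T)/T\ge1/(3\tau'). \tag{16}$$

We use the function $\psi(t)=\sin^3\omega t$, which satisfies $\psi(0)=\dot\psi(0)=0$ and $|\ddot\psi|\le3\omega^2$.

(b) Let $3\omega^2(\varepsilon^\circ+2\rho)=d$ and $y=(\varepsilon^\circ+\rho)\psi$. Both $\phi=\varepsilon^\circ\psi$ and $\phi=(\varepsilon^\circ+2\rho)\psi$ form runs with this $y$, so they produce the same $q$. Accuracy in the second run forces $q$ to alternate in sign at the times after $T_*$ where $\psi=\pm1$. Apply (16) with $\tau'=\pi/\omega$. In the first run, the zero input has error at most $\varepsilon^\circ$.

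(a) For small $\omega$, the runs $(\pm\rho\psi,0)$ produce the same $q$. Hence $\varepsilon\ge\rho$.

Let $\gamma=\varepsilon-\rho>0$. If $\varepsilon\ge2\rho$, apply (b) with $\varepsilon^\circ+2\rho=4\varepsilon/3$. Since $\varepsilon\le2\gamma$, the rate is at least $\sqrt{d/\varepsilon}/(6\pi)\ge\sqrt{d\varepsilon}/(12\pi\gamma)$, and $12\pi<38$.

If $\varepsilon<2\rho$, put

$$\alpha=\min\{\rho,2\gamma\}>\gamma,\qquad\sigma=\sqrt{2(\rho+\alpha)/d},\qquad\nu=(\rho+\alpha)/\sigma\ge\sqrt{d\varepsilon/2}.$$

Let $y$ be a triangle wave between $-\alpha$ and $\alpha$ with slopes $\pm\nu$. Then $(0,y)$ is a run. For a peak time $t\ge\max\{T_*,\sigma\}$, define

$$\phi^+(s)=\tfrac d2\max\{s-t+\sigma,0\}^2,\qquad 0\le s\le t .$$

By convexity,

$$y(s)-\rho\le0\le\phi^+(s)\le\max\{0,\ \rho+\alpha-\nu(t-s)\}\le y(s)+\rho .$$

So $(\phi^+,y)$ on $[0,t]$ extends to a run. Accuracy in that run gives $q(t)\le\varepsilon-\rho-\alpha<0$. Symmetrically, $q>0$ at late troughs. By (16), the rate is at least $\nu/(6\alpha)\ge\sqrt{d\varepsilon}/(17\gamma)$.

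(c) Divide $[0,T]$ into $m$ equal blocks, and let $s$ denote time since the start of a block. Put $J=\lfloor\log_\lambda(T/(m\tau))\rfloor$ and $s_j=\tau\lambda^j$. In each block, with signs $\sigma_j=\pm1$ to be chosen for that block, set

$$\ddot\phi=\sum_{j=0}^{J-1}\frac{\sigma_j\rho}{s_j^2},\qquad y=\phi-\frac{s^2}{2}\sum_{j<J:\ s_j>s}\frac{\sigma_j\rho}{s_j^2}.$$

Since $\lambda^2\ge4$, we have $|\ddot\phi|\le4\rho/(3\tau^2)\le d$ and $|y-\phi|\le\rho$. So this is a run, and $u^\circ=-\ddot\phi$ has zero error.

Choose the signs in order of time. Before $s_j$, the signal $y$ does not depend on $\sigma_j,\sigma_{j+1},\dots$. If the controller makes no update in $[s_j,s_{j+1})$, then at $s_{j+1}$

$$q+\phi=Z+\sigma_j\rho\lambda^2/2+Z',$$

where $Z$ is determined by the signs already chosen, and $Z'$, which collects the later signs, satisfies $|Z'|\le\rho$. Choose $\sigma_j$ so that $\sigma_jZ\ge0$. Without an update we would have $|q+\phi|\ge\rho\lambda^2/2-\rho>\varepsilon$. Hence each of the $mJ$ intervals $[s_j,s_{j+1})$ contains an update.

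(d) Fix $t_k\ge T_*$. Let $r_+$ vanish up to $t_k$, accelerate at rate $A$ to speed $V$, and keep that speed. Put $r_-=-r_+$. The two trajectories of AV-1 agree up to $t_k$.

If the trajectories of AV-$(i-1)$ agree up to $t_{k+i-2}$, then AV-$i$ receives the same samples up to that instant, so its trajectories agree up to $t_{k+i-1}$. At $t=t_{k+N-1}$, the common value of $x_N+L_N$ is thus within $B_1+(N-1)B$ of both $r_+(t)$ and $r_-(t)$. Hence

$$B_1+(N-1)B\ge r_+(t)\ge V(N-1)h-V^2/(2A).$$

This is the claimed bound. ∎

**Remark 3.** For an informed AV with $d,\rho>0$ and a short enough sampling period, Corollary 1 and Theorem 4 give three regimes against a hindsight input with accuracy $\varepsilon^\circ$ and $m$ pieces.

- If $\varepsilon<\rho$, accuracy $\varepsilon$ is impossible.
- If $\rho<\varepsilon<\varepsilon^\circ+2\rho$, the optimal worst-case number of updates is $\Theta(T)$, even for $m=1$.
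- If $\varepsilon>\varepsilon^\circ+2\rho$, it is $\Theta(m\log(T/m))$ as $T/m\to\infty$.

The implied constants do not depend on $m$ or $T$. The two boundary values of $\varepsilon$ are not settled here.

If $h$ may be chosen and the reference has constant speed, the best guaranteed inter-event time lies between $1/6$ and $38$ times $(\varepsilon-\rho)/\sqrt{d\varepsilon}$. By Theorem 4(d), the coefficient of $Vh$ in the spacing bound (13) cannot be lowered for long formations while the leader's error stays bounded.

## V. Illustrative Example

This section evaluates the proved bounds. It is not a simulation.

### A. Parameter Setting

After start-up, the reference follows the speed profile of [1]: a cruise at 10 m/s, braking at 1 m/s², and a cruise at 4 m/s. In a frame moving at 10 m/s, we have $V=6$ m/s, $A=1$ m/s² and $m_0=3$.

Assume $d=1$ m/s² and $\rho=0.02$ m. Take $h=0.1$ s, $K=3$, $\theta=1/2$, $\delta=0.08$ m and $\Delta=0.36$ m. Then $T_0=0.5$ s, and (10) holds with $\varepsilon^\circ=0$.

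### B. Analysis of Safety and Update Counts

For the informed strategy, the tracking error after start-up is at most $0.19$ m. Without communication, $E=0.155$ m, so $\Delta>2(E+\rho)$ and every spacing error is at most $1.68$ m. In a linear formation with 10 m spacing, consecutive AVs therefore stay at least $8.32$ m apart after start-up, for every $N$.

By Theorem 2(iii), an AV with constant drag makes fewer than 12,000 updates in one hour (36,000 samples). It makes fewer than 14,600 in ten hours (360,000 samples), wherever it is in the string.

The constants are not optimized. The update bound says nothing on a horizon of 50 s, and the guaranteed input bounds far exceed the limits of a road vehicle.

## VI. Conclusion

For the vehicle model of [1] with periodic sampling, we replaced boundedness and exclusion of Zeno behavior by explicit error bounds and a comparison with inputs chosen in hindsight. For informed AVs, the price of causal operation under sensor noise is an accuracy margin of $2\rho$ and a logarithmic factor in the number of updates. Both are necessary for deterministic controllers. With a common frame, a reference speed limit and large enough thresholds, the same quantizer reproduces the leader's plan exactly along the string. The bounds on spacing errors and update counts then do not grow with $N$, although the AVs exchange no messages.

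Input saturation and asynchronous sampling are not covered. It also remains open whether the term linear in $T$ in Theorem 3 can be removed for dissipative drag.
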